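# Compressing Sparse Sequences to a Fixed Length: The Counting Bound Is Asymptotically Tight Beyond log log n Adaptive Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-length encodings of binary sequences of length $n$ and weight at most $r$, from which any source bit can be recovered without error by $d$ adaptive bit probes. This is the static membership problem. We show that the known counting bound is essentially achievable when $n/r$ is large. Whenever it permits length $\ell$ with $d$ probes, there is a non-explicit code with length $(1+\epsilon)\ell$ and $(1+\epsilon)d+O_\epsilon(\log\log(n/r))$ probes. Hence the optimal length is $rd\,(n/r)^{(1+o(1))/d}$ for $\log\log(n/r)\ll d\ll\log(n/r)$. For $d\ll\log r$, earlier constructions had twice this exponent. When $d$ is proportional to $\log(n/r)$, we obtain the exact leading constant for both fixed-length and variable-length codes. The $\log\log$ term is shown to be necessary for codes with low-weight codewords. For unrestricted codes, the range $d=O(\log\log(n/r))$ is not settled here.

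## I. Introduction

A lossless source code is usually judged by its length alone. When compressed data are queried in place, a second cost matters: the number of encoded bits that must be read to recover one source bit. Sparse sequences, such as lists of genomic variants or adjacency matrices of sparse graphs, are the basic case in which the two costs compete.

For fixed-length codes, this tradeoff is the bit-probe complexity of static membership. A set $S\subseteq[n]$ of size at most $r$ is stored in $\ell$ bits, and each query "is $u\in S$?" must be answered with $d$ probes. Buhrman, Miltersen, Radhakrishnan and Venkatesh [2] proved a lower bound that Radhakrishnan, Sen and Venkatesh [3] sharpened to

$$\sum_{i\le rd}\binom{\ell}{i}\ \ge\ \sum_{i\le r}\binom{n}{i}. \tag{1}$$

We call this the *counting bound*. It gives $\ell=\Omega(rd\,(n/r)^{1/d})$ for $d\le\log(n/r)$.

Known constructions reach the exponent $1/d$ when $d$ is large compared with $\log r$. A scheme in [2] has length $O(rd'n^{1/d'})$ with $d'=d-\Theta(\log r+\log\log n)$, and Lewenstein et al. [4] give explicit schemes that lose about $2\log r$ probes. For $d=o(\log r)$, the best published exponent is twice as large. Building on [2] and on Alon and Feige [5], Garg and Radhakrishnan [6], [7] obtained the exponent $2/(d-1)$ for odd $d\ge5$. For very small odd $d$, they obtained $2/(d+1)$ with adaptive probes. Baig et al. [8] recently removed a logarithmic factor from the first of these bounds.

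At the other end of the range, Pagh [9] achieved length $O(\log\binom nr)$ with $O(\log(n/r))$ probes. Dhamapurkar et al. [10] have nearly matched (1) using *quantum* probes, and they note that the classical gap remains. For example, when $r=\sqrt n$, the classical exponents differ by a factor $2-o(1)$ throughout $1\ll d\ll\log n$.

Pananjady and Courtade [1] proposed a relaxed model. Codewords may have different lengths, the decoder is told the length, and only the average length is charged. They obtained bounds that match up to constant factors in many regimes, and contrasted this with the unresolved fixed-length problem. They left the tight constant open. Their work raises a natural question: does the relaxation make much better codes possible, or does it only make good codes easier to find?

### Our Contributions

For adaptive probes and large $n/r$, we show that fixed-length codes attain (1) up to a factor $1+\epsilon$ in length and probes, plus $O_\epsilon(\log\log(n/r))$ further probes. This holds for every sparsity $r$. It closes the factor of two in the exponent whenever $d\gg\log\log(n/r)$, and it shows that variable length is worth no more than these losses. It also gives the tight constant in the adaptive model of [1] when $d$ is proportional to $\log(n/r)$.

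The main new ingredient is an adaptive variant of the Bloom filter [11], in which the encoder steers queries away from collisions by clearing a few bits.

## II. Notation and Problem Setting

We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and identify a sequence with its support $S\subseteq[n]$. A position in a codeword is called a *cell*. Throughout, $r\geq1$ and

$$L=\log(n/r).$$

**Definition 1.** A *fixed-length $(r,d,n)$ code* of length $\ell$ assigns a codeword in $\{0,1\}^\ell$ to each $S\subseteq[n]$ with $|S|\le r$. For each $u\in[n]$, it has a deterministic decision tree of depth at most $d$ which, on the codeword of $S$, outputs 1 exactly when $u\in S$.

In a *variable-length* code [1], only sets of size exactly $r$ are encoded. Codewords are nonempty strings, and the trees may depend on the codeword length. The expected length $\bar\ell$ is taken over a uniformly random $S$. Probes may be adaptive in both models, and computation is free.

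Let $h$ be the binary entropy function. For reals $\ell,m>0$, put

$$\Phi(\ell,m)=\ell\,h\big(\min\{m/\ell,\,1/2\}\big).$$

This function is continuous, concave, homogeneous of degree one, and nondecreasing in each argument. It satisfies $\Phi(\ell,m)\le\ell$ and

$$m\log(\ell/m)\le\Phi(\ell,m)\le m\log(e\ell/m)\qquad\text{for } m\le\ell/2. \tag{2}$$

For integers, we use the standard estimates $\sum_{i\le m}\binom\ell i\le2^{\Phi(\ell,m)}$ and, when $m\le \ell/2$, $\binom\ell m\ge2^{\Phi(\ell,m)}/(\ell+1)$.

For binary strings, $\sigma\preceq\pi$ means that $\sigma$ is a prefix of $\pi$. The empty string is $\varnothing$.

## III. Main Results

### A. Bounds on blocklength

We begin with the converse. Its first part is the bound of [3], and its second part follows by conditioning their argument on the codeword length.

**Proposition 1.** *Every fixed-length $(r,d,n)$ code of length $\ell$ satisfies*

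$$\Phi(\ell,rd)\ge rL. \tag{3}$$

*Every variable-length $(r,d,n)$ code satisfies $\Phi(\bar\ell,rd)\ge rL-\log(e\bar\ell)$.*

Our main theorem says that (3) is nearly sufficient.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $n/r\ge C$, and let $\ell,d\ge1$ be reals satisfying (3). Then there is a fixed-length code of length at most $(1+\epsilon)\ell$ that uses at most*

$$(1+\epsilon)d+C\log\log(n/r)$$

*adaptive probes.*

The first consequence identifies the exponent.

**Corollary 1.** *Suppose $n/r\to\infty$, $d=\omega(\log\log(n/r))$ and $d=o(\log(n/r))$. Then the minimum length of a fixed-length $(r,d,n)$ code is*

$$rd\,(n/r)^{(1+o(1))/d}.$$

The second compares the two models.

**Corollary 2.** *For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $n/r\ge C$, and some variable-length $(r,d,n)$ code with $d\geq 1$ has expected length $\bar\ell$. Then some fixed-length code has length at most $(1+\epsilon)\bar\ell$ and uses at most $(1+\epsilon)d+C\log\log(n/r)$ adaptive probes.*

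Theorem 1 rests on two constructions. The first handles small $d$ and is the main technical result.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $L\ge2$, and let $D,z$ be integers in $[1,L]$. Then there is a fixed-length $(r,d,n)$ code with*

$$d\le D+C_0\Big(z+\Big(1+\frac Dz\Big)\log L\Big),\qquad \ell\le L^{C_0z}\,r\,(n/r)^{1/D}.$$

*Each of its codewords has Hamming weight at most $L^{C_0z}r$.*

The second handles large $d$, where the factor $L^{C_0z}$ would be too costly.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $n/r\ge C$, and let $b,w$ be positive integers with $\binom bw\ge Ln/r$. Then there is a fixed-length code of length at most $(1+\epsilon)rb$ that uses at most $w+C\sqrt L$ adaptive probes.*

### B. Local Decodability and Competitive Optimality

Following [1], a sequence of codes is *competitively optimal* if its length is $O(\log\binom nr)$. Theorem 1 determines the best ratio. For $\delta>0$, let $\rho(\delta)$ be the unique solution $\rho$ of $\Phi(\rho,\delta)=1$.

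**Corollary 3.** *Suppose $n/r\to\infty$ and $d/\log(n/r)\to\delta\in(0,\infty)$. With $d$ adaptive probes, the minimum fixed length and the minimum expected variable length both equal*

$$(\rho(\delta)+o(1))\log\binom nr .$$

We have $\rho(\delta)=1$ exactly when $\delta\ge1/2$. Thus, to first order, $\frac12\log(n/r)$ probes are necessary and sufficient for compression to the entropy. With half that many probes, the optimal ratio is $\rho(1/4)\approx1.60$.

### C. The additive term

Some additive term is needed in Theorem 1, since two probes require length $\Omega(n)$ when $r\ge\log n$ [6]. For codes with low-weight codewords, the order $\log\log$ cannot be improved.

**Theorem 4.** *Let $d,w\ge1$ and $r\ge2(2d)^{2^d}$. If every codeword of a fixed-length $(r,d,n)$ code of length $\ell$ has weight at most $w$, then*

$$n\le3r\,(2dw+2)^d\,\ell^{\lceil d/2\rceil}.$$

To apply this, take $d=\lfloor\frac12\log\log n\rfloor$ and $r=2(2d)^{2^d}$. Codes of weight at most $r2^{\sqrt{\log n}}$ then need length $n^{(2-o(1))/d}$ to support $d$ probes. At length $2n^{3/(2d)}$ they therefore need more than $d$ probes. Yet (3) holds at length $n^{3/(2d)}$ with $(2/3+o(1))d$ probes.

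For such codes and $\epsilon<1/2$, the additive term must thus be $\Omega(\log\log n)$. The codes that prove Theorem 1 in this range belong to this class, since their weight is $r2^{O(\log^2L)}$.

## IV. Proofs of Main Results

We prove Theorems 1–3 here. The remaining proofs are in the Appendix.

### A. Addresses and a majority code

The two lemmas in this subsection follow the expansion method of [2], [5], [7]. The deduction of (b) from (a) is the one used in [8].

Consider $N$ disjoint tables of $m$ cells each. Every $u\in[n]$ is given one cell $a_\nu(u)$ in each table $\nu$.

**Lemma 1.** *Let $N\ge D\ge1$ be integers, let $r\le n$, and put $m=\lceil30Nr(n/r)^{1/D}\rceil$. The cells can be assigned so that:*

*(a) The elements of any $A\subseteq[n]$ with $|A|\le(D+2)r$ have at least $(N-D)|A|$ distinct cells in total.*

*(b) For $|S|\le r$, let $F(S)$ be the set of $v\notin S$ having at least $D+1$ cells that also belong to elements of $S$. Then $|F(S)|\le Dr$.*

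*Proof.* Choose all cells independently and uniformly. For a set of size $k$, reveal its $Nk$ cells in turn. Each repeats an earlier cell with conditional probability at most $k/m$. With $R=(D+2)r$, the probability that (a) fails is therefore at most

$$\sum_{k=1}^{R}\binom nk\binom{Nk}{Dk}\Big(\frac km\Big)^{Dk}\le\sum_{k\ge1}\Big[\frac{en}{R}\Big(\frac{eNR}{Dm}\Big)^D\Big]^k.$$

Since $3r\le R\le3Dr$, the bracket is at most $(e/3)(e/10)^D<1/4$. So some assignment satisfies (a).

Suppose that (b) fails for this assignment. Take $F'\subseteq F(S)$ of size $Dr+1$, and let $A=S\cup F'$. Then $|A|\le R$, and $A$ has at most $N|A|-(D+1)|F'|$ distinct cells. By (a), $(D+1)|F'|\le D(r+|F'|)$. This gives $|F'|\le Dr$, a contradiction. ∎

Omitting one pair $(u,\nu)$ removes at most one cell. Hence, for $A$ as in (a) and any set $I$ of pairs $(u,\nu)$ with $u\in A$,

$$\big|\{a_\nu(u):(u,\nu)\in I\}\big|\ge|I|-D|A|. \tag{4}$$

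**Lemma 2.** *For integers $D\ge1$ and $1\le r\le n$, there is a fixed-length $(r,2D+1,n)$ code of length at most $31(2D+1)^2r(n/r)^{1/D}$.*

*Proof.* Apply Lemma 1 with $N=2D+1$, and answer each query by the majority of its cells. By (a), (b) and Hall's theorem, the elements of $S\cup F(S)$ can be allotted disjoint sets of $D+1$ of their own cells. Write 1 in the cells allotted to elements of $S$, and 0 elsewhere. Members read at least $D+1$ ones. Elements of $F(S)$ read at least $D+1$ zeros. All other elements read at most $D$ ones. ∎

### B. Proof of Theorem 2

By Lemma 1(b), a Bloom filter with $D+1$ probes has at most $Dr$ false positives, even in the worst case. The majority code spends $D$ more probes to eliminate them. This is the source of the factor of two.

We let the same probes do both jobs. The decoder tolerates a few zeros, and each zero sends the later probes to fresh tables. The encoder can therefore divert a query from a collision by clearing one cell. The difficulty is that this also diverts other queries, which may need further zeros in turn.

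We control this in two steps. A peeling argument, similar to the pure literal rule [12], arranges the diversions in $\mathrm{poly}(L)$ levels. A schedule based on a token bucket then specifies where zeros may be written at each level, so that no member ever reads too many.

**Parameters.** Put $t=D+z+1$ and $g=\lceil t/z\rceil$. Let $J$ be the least integer for which

$$M:=2^J-1\ \ge\ (t+1)(2t+L), \tag{5}$$

and put $c=2(z+2gJ+1)$. Since $t\le2L+1$, we have $J=O(\log L)$.

Define the *balance* of a binary string by

$$\beta(\varnothing)=0,\qquad\beta(\sigma1)=\min\{\beta(\sigma)+1,\,gJ\},\qquad\beta(\sigma0)=\beta(\sigma)-g.$$

A string is *admissible* if all its prefixes, including itself, have nonnegative balance. A *route* is an admissible string of length $t$. Let $\Pi$ be the set of routes.

For admissible $\sigma$, define the *delay* $\tau(\sigma)=2^{J-\lfloor\beta(\sigma)/g\rfloor}$, and define the *age* by

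$$\alpha(\varnothing)=0,\qquad\alpha(\sigma1)=\alpha(\sigma),\qquad\alpha(\sigma0)=\alpha(\sigma)+\tau(\sigma).$$

The number $\alpha(\sigma0)$ will be the first level at which a zero may be written after the prefix $\sigma$. Part (c) of the next lemma says that once a route can be reached, nearly all its ones are available for diversion at the following level.

**Lemma 3.**

*(a) A route has at most $z$ zeros.*

*(b) If $\sigma$ is admissible and $\alpha(\sigma0)\le M$, then $\sigma0$ is admissible.*

*(c) For each route $\pi$, at most $2gJ$ strings $\sigma$ satisfy both $\sigma1\preceq\pi$ and $\alpha(\sigma0)>\alpha(\pi)+1$.*

*Proof.* (a) Each zero lowers the balance by $g$, and the ones raise it by at most $t$ in total. So there are at most $t/g\le z$ zeros.

(b) If $\sigma0$ is inadmissible, then $\beta(\sigma)<g$, and so $\tau(\sigma)=2^J>M$.

(c) Let $\sigma1\preceq\pi$. If $\beta(\sigma)=gJ$, then $\tau(\sigma)=1$ and $\alpha(\sigma0)\le\alpha(\pi)+1$.

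Now fix $b\in\{0,\dots,gJ-1\}$. List the strings with $\sigma1\preceq\pi$ and $\beta(\sigma)=b$ as $\sigma_1,\dots,\sigma_k$, in order of length. They have a common delay $\tau$.

The balance is $b+1$ at $\sigma_i1$ and $b$ at $\sigma_{i+1}$. So some zero between them takes the balance from above $b$ to at most $b$. Just before this zero the balance is at most $b+g$, so the zero adds at least $\tau/2$ to the age. For $i\le k-2$ it follows that

$$\alpha(\pi)\ge\alpha(\sigma_{i+2})\ge\alpha(\sigma_i)+\tau=\alpha(\sigma_i0).$$

Each value of $b$ thus contributes at most two strings. ∎

**Codebook Construction.** There is one *routing table* for each admissible string $\sigma$ of length less than $t$. There are $2c-1$ *voting tables* $(\pi,1),\dots,(\pi,2c-1)$ for each route $\pi$. Every admissible string of length less than $t$ extends to a route, and $|\Pi|\le(t+1)^z$. The number of tables therefore satisfies

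$$D\le N\le(t+2c)(t+1)^z=L^{O(z)}.$$

Assign cells as in Lemma 1.

**Decoding procedure.** On query $u$, start with $\sigma=\varnothing$.

1. Repeat $t$ times: read the cell $a_\sigma(u)$ and append its value to $\sigma$. If $\sigma$ becomes inadmissible, stop with the answer 0.
2. Having read a route $\pi$, answer with the majority of the cells $a_{(\pi,j)}(u)$, $j\in[2c-1]$.

We call this the *preliminary answer*. It may be wrong for a few queries, which are corrected at the end.

**Peeling.** Fix $S$ with $|S|\le r$, and put $U=S\cup F(S)$. Then $|U|\le(D+1)r$. A *walk* is a pair $(u,\pi)\in U\times\Pi$. It has three kinds of cells:

- its *one-cells* $a_\sigma(u)$, for $\sigma1\preceq\pi$;
- its *zero-cells* $a_\sigma(u)$, for $\sigma0\preceq\pi$;
- its *voting cells* $a_{(\pi,j)}(u)$, for $j\in[2c-1]$.

Let $E$ be a set of walks. A walk in $E$ is *private in $E$* if at least $c$ of its voting cells belong to no other walk in $E$. It is *divertible in $E$* if more than $2gJ$ of its one-cells are not zero-cells of any walk in $E$.

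**Lemma 4.** *In any set $E$ of walks, at least $|E|/(t+1)$ walks are private or divertible.*

*Proof.* Let $A\subseteq U$ be the set of elements that occur in $E$. The walks in $E$ use at least $t|A|$ pairs $(u,\nu)$ in routing tables, and exactly $(2c-1)|E|$ pairs in voting tables. Since $t\ge D$, inequality (4) shows that they use at least $(2c-1)|E|$ distinct cells.

Let each walk pay:

- 1 to each of its zero-cells;
- 1 to each of its one-cells that is not a zero-cell of any walk in $E$;
- 1 to each voting cell that it shares with no other walk in $E$, and $1/2$ to each of its other voting cells.

Every cell in use receives at least 1. No walk pays more than $t+2c-1$. A walk that is neither private nor divertible pays at most

$$z+2gJ+(c-1)+c/2=2c-2.$$

If $k$ walks are private or divertible, we obtain $(2c-1)|E|\le(2c-2)|E|+(t+1)k$. ∎

Put $E_M=U\times\Pi$. For $i=M,\dots,1$, obtain $E_{i-1}$ from $E_i$ by removing all walks that are private or divertible in $E_i$. The *level* of a walk is the least $i$ for which it lies in $E_i$. By Lemma 4 and (5),

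$$|E_0|\le(D+1)r\,2^t\,e^{-M/(t+1)}\le r\,2^{-L}=r^2/n. \tag{6}$$

**Encoding procedure.**

1. Consider each walk $(u,\pi)$ of level $i\ge1$ that is divertible in $E_i$ and has $\alpha(\pi)<i$. By Lemma 3(c), it has a one-cell $a_\sigma(u)$ that is not a zero-cell of any walk in $E_i$ and satisfies $\alpha(\sigma0)\le i$. Choose one such cell and call it *cleared at level $i$*.
2. Write 1 in every routing cell that belongs to an element of $S$ and has not been cleared at any level. Write 0 in all other routing cells. Call a walk $(u,\pi)$ *realized* if query $u$ now reads the route $\pi$.
3. Consider each realized walk $(u,\pi)$ with $u\in S$ that has level $i\ge1$ and is private in $E_i$. Write 1 in those of its voting cells that belong to no other walk in $E_i$. All remaining voting cells hold 0.

**Performance Analysis.** We first record two facts.

*Fact A. Every $u\in S$ reads a route $\pi$. If $(u,\pi)$ has level $i\ge1$, then $\alpha(\pi)<i$.*

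Suppose $u$ reads a zero after the admissible prefix $\sigma$. Then $a_\sigma(u)$ was cleared at some level $j$. This cell lies in table $\sigma$, so step 1 gives $\alpha(\sigma0)\le j\le M$. By Lemma 3(b), $\sigma0$ is admissible. Hence $u$ reads a route $\pi$.

If $\pi$ has no zero, then $\alpha(\pi)=0<i$. Otherwise, consider its last zero. The corresponding cell was cleared at some level $j\ge\alpha(\pi)$. That cell is a zero-cell of $(u,\pi)$, so $(u,\pi)\notin E_j$. Therefore $i>j\ge\alpha(\pi)$.

*Fact B. A realized walk $(u,\pi)$ of level $i\ge1$ with $\alpha(\pi)<i$ is private in $E_i$.*

Otherwise the walk is divertible in $E_i$. Step 1 then cleared one of its one-cells, so it is not realized.

We now show that the preliminary answer is correct for every element that has no walk in $E_0$. If such an element is in $S$, then its realized walk is private by Facts A and B. Step 3 writes at least $c$ ones in its voting cells, and the answer is 1.

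Suppose instead that such an element $v\notin S$ receives the answer 1. It reads a route $\pi$, which has at least $t-z=D+1$ ones. Hence $v\in F(S)$, and $(v,\pi)$ is a realized walk of some level $i\ge1$.

At least $c$ of its voting cells hold 1. Take any one of them. It lies in a voting table of $\pi$, so it was written by a realized walk $(u,\pi)$ with $u\in S$, of some level $j\ge1$. The cell belongs to no other walk in $E_j$, so $(v,\pi)\notin E_j$ and $j<i$. This has two consequences:

- Fact A gives $\alpha(\pi)<j<i$. By Fact B, $(v,\pi)$ is private in $E_i$.
- Each of these $c$ or more cells is shared with another walk in $E_i$. So $(v,\pi)$ has at most $c-1$ unshared voting cells and is not private in $E_i$.

This contradiction proves the claim.

By (6), the set $S'$ of queries with a wrong preliminary answer has size at most $r'=\lfloor r^2/n\rfloor$. If $r'\ge1$, append an encoding of $S'$ from Lemma 2, with capacity $r'$ and five probes. It takes at most $775\sqrt{nr'}\le775r$ bits. The decoder flips its preliminary answer exactly when $u\in S'$, and now makes no errors.

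Since $g\le D/z+3$, the number of probes is at most

$$t+(2c-1)+5=D+5z+8gJ+9=D+O\big(z+(1+D/z)\log L\big).$$

The length is at most $31N^2r(n/r)^{1/D}+775r$, and the weight is at most $Nr+775r$. As $N=L^{O(z)}$, Theorem 2 follows. ∎

### C. Proof of Theorem 3

This construction combines familiar tools: buckets with a separate overflow structure (see, e.g., [14]), small perfect hash families [13], and constant-weight names. Put

$$\theta=\epsilon/4,\qquad\eta=2^{-\sqrt L},\qquad\mu=4\sqrt L/\theta^2.$$

We take $L$ large in terms of $\epsilon$, and implied constants may depend on $\epsilon$.

**Codebook Construction.** We use $B$ buckets, each with capacity $q$.

- If $r<\mu$, put $B=1$ and $q=r$.
- Otherwise, put $B=\lfloor r/\mu\rfloor$, $\lambda=r/B\in[\mu,2\mu)$, and $q=\lceil(1+\theta)\lambda\rceil$.

In both cases $Bq\le(1+2\theta)r$, $q=O(\sqrt L)$, and $k:=\lceil n/B\rceil\le Ln/r$. Pad the universe to $Bk$ elements, and consider its partitions into $B$ buckets of size $k$. The *overflow* of $S$ is the total amount by which the numbers of members in the buckets exceed $q$.

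We claim that some list of $2^{O(\sqrt L)}$ partitions contains, for every $S$ with $|S|\le r$, a partition with overflow at most $\eta r$. This is trivial when $r<\mu$.

Otherwise, choose a uniformly random partition. For a set $T$ of buckets, let $X_T$ be the number of members in them. The overflow equals $\max_T(X_T-q|T|)$. The variable $X_T$ is hypergeometric with mean at most $\lambda|T|$. Its moment generating function is at most that of the corresponding binomial variable [15, Theorem 4]. Using $e^\theta-1\le\theta+\frac34\theta^2$, we get

$$\mathbb E\,e^{\theta(X_T-q|T|)}\le e^{((e^\theta-1)\lambda-\theta q)|T|}\le e^{-\theta^2\mu|T|/4}=e^{-\sqrt L\,|T|}.$$

Summing over $T$ and using $B\le r$ gives

$$\Pr\{\text{overflow}>\eta r\}\le e^{-\theta\eta r}\big(1+e^{-\sqrt L}\big)^B\le e^{-\theta\eta r/2}.$$

Take $\lceil2(L+2)/(\theta\eta)\rceil$ independent partitions. They all fail for a given $S$ with probability at most $e^{-r(L+2)}$. There are at most $(en/r)^r\le e^{r(L+1)}$ sets $S$, so the claim follows.

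Next, a random map $[k]\to[q]$ is injective on a given set of size at most $q$ with probability at least $q!/q^q\ge e^{-q}$. By a union bound, some list of $\lceil e^qq\ln k\rceil+1=2^{O(\sqrt L)}$ maps contains an injective map for every such set.

Finally, since $k\le\binom bw$, we can fix distinct $w$-element sets $T_1,\dots,T_k\subseteq[b]$.

**Encoding procedure.** Record the index of a partition with overflow at most $\eta r$. Identify each element with its rank $j\in[k]$ within its bucket. In each bucket, retain as many members as possible, up to $q$, and record the index of a map $f$ that is injective on them.

Give each bucket $q$ slots of $b$ bits. For a retained member of rank $j$, write the indicator vector of $T_j$ in slot $f(j)$. Unused slots hold zeros.

Store the members that were not retained using Lemma 2, with capacity $\lfloor\eta r\rfloor$ and $D=\lceil4\sqrt L\rceil$. This part is omitted if the capacity is zero.

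**Decoding procedure.** Read the partition index, which determines the bucket and rank $j$ of the query. Read the index of that bucket's map $f$. Answer 1 if positions $T_j$ of slot $f(j)$ all hold 1, or if the overflow code answers 1. Otherwise answer 0.

**Performance Analysis.** Distinct $w$-element sets do not contain one another. So the first test accepts exactly the retained members, and the code is correct. It uses $w+O(\sqrt L)$ probes.

The overflow code has length at most

$$O(L)\,\eta r\,2^{(L+\sqrt L)/D}\le O(L)\,r\,2^{-\sqrt L/2}\le r.$$

The total length is thus at most $(1+2\theta)rb+O(r\sqrt L)$. Since $2^b\ge\binom bw\ge n/r$, we have $b\ge L$. The length is therefore at most $(1+\epsilon)rb$ for large $L$. ∎

### D. Proof of Theorem 1

Put $\theta=\epsilon/8$, and take $L$ large in terms of $\epsilon$. First decrease $\ell$ until $\Phi(\ell,rd)=rL$. Then replace $d$ by $\min\{d,\ell/(2r)\}$. This leaves $\Phi$ unchanged, and $d\geq1$ still holds because $\ell\ge rL$.

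Writing $\kappa=\ell/r$, we now have $d\le\kappa/2$ and $\Phi(\kappa,d)=L$. By (2), $d\le L$ and

$$(d/e)\,2^{L/d}\le\kappa\le d\,2^{L/d}. \tag{7}$$

*Case 1: $d<L^{2/3}$.* Apply Theorem 2 with $D=\lceil(1+\theta)d\rceil$ and $z=\lceil(C_0/\theta)\log L\rceil$. Both are at most $L$. The number of probes is at most

$$(1+\theta)D+O_\epsilon(\log L)\le(1+\epsilon)d+O_\epsilon(\log L).$$

The length is at most $r\,2^{L/D+O_\epsilon(\log^2L)}$. Since $L/d-L/D\ge\theta L^{1/3}/2$, inequality (7) shows that this is at most $\ell$.

*Case 2: $d\ge L^{2/3}$.* Put $w=\lceil(1+\theta)d\rceil$ and $b=\lceil w\kappa/d\rceil$. Then

$$w\le(1+2\theta)d,\qquad w\le b/2,\qquad(1+\theta)\kappa\le b\le(1+3\theta)\kappa.$$

By (7), $\log(b+1)=O(L^{1/3})$. Hence

$$\log\binom bw\ge\Phi(b,w)-\log(b+1)\ge(1+\theta)L-O(L^{1/3})\ge L+\log L.$$

Apply Theorem 3 with $\theta$ in place of $\epsilon$. The length is at most $(1+\theta)(1+3\theta)\ell\le(1+\epsilon)\ell$. The number of probes is at most $(1+2\theta)d+O_\epsilon(\sqrt L)\le(1+\epsilon)d$. ∎

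## V. Concluding Remarks

With adaptive probes and $d\gg\log\log(n/r)$, the counting bound describes the local decodability of sparse sequences to first order as $n/r\to\infty$. We close with a variation and the questions that remain.

### A. Small sets

If $L$ is replaced by $1+\log r$ in (5), the estimate in (6) shows that $E_0$ is empty. The rest of the proof is unchanged. Put $\Lambda=\log(2D+\log r)$ and $z=\lceil\sqrt{D\Lambda}\rceil$, so that $J=O(\Lambda)$. For fixed $r$ and $D$, we then obtain length $O(n^{1/D})$ with

$$D+O\big(\sqrt{D\Lambda}+\Lambda\big)$$

probes. The dependence on $r$ is doubly logarithmic, whereas it is logarithmic in [4].

### B. Open questions

We have not determined the optimal exponent for general $r$ when $d=O(\log\log(n/r))$, and in particular when $d$ is constant. Theorem 4 shows that, in part of this range, the exponent $1/d$ would require much heavier codewords than ours. Our constructions also rely on adaptivity and on random addresses. They do not give the non-adaptive analog of Corollary 3, or explicit codes.

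## Appendix: Supplementary Material

### A. Proof of Proposition 1

We use the dimension argument of [3]. Fix a codeword length $k$. The answer to query $u$ is a real polynomial $f_u$ of degree at most $d$ on $\{0,1\}^k$.

Consider the sets of size exactly $r$ whose codewords have length $k$. For each such $S$, the product $\prod_{u\in S}f_u$ equals 1 on the codeword of $S$ and 0 on the codewords of the others. These products are therefore linearly independent. They have degree at most $rd$, so their number is at most $\sum_{i\le rd}\binom ki\le2^{\Phi(k,rd)}$. Since $\log\binom nr\ge rL$, this proves (3).

For a variable-length code, let $K$ be the random codeword length. A positive integer random variable with mean $\bar\ell$ has entropy at most $\log(e\bar\ell)$. By the concavity of $\Phi$,

$$rL\le H(S)=H(K)+H(S\mid K)\le\log(e\bar\ell)+\Phi(\bar\ell,rd).\qquad∎$$

### B. Proofs of the corollaries

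*Corollary 1.* By (3), eventually $\ell\ge rL\ge2rd$. Then (2) and (3) give $\ell\ge(rd/e)2^{L/d}$.

For the upper bound, fix $\epsilon$, and put $d'=d/(1+2\epsilon)$ and $\ell'=rd'2^{L/d'}$. By (2), the pair $(\ell',d')$ eventually satisfies (3). Also $(1+\epsilon)d'+C\log L\le d$ eventually. Theorem 1 then gives a $d$-probe code of length at most $rd\,2^{(1+2\epsilon)L/d}$. Since $L/d\to\infty$ and $\epsilon$ is arbitrary, the result follows. ∎

*Corollary 2.* Put $\theta=\epsilon/3$. If $\log(e\bar\ell)\le\theta rL/2$, then Proposition 1 and homogeneity give

$$\Phi\big((1+\theta)\bar\ell,\,(1+\theta)rd\big)\ge(1+\theta)(1-\theta/2)rL\ge rL.$$

Apply Theorem 1 with $\theta$, and note that $(1+\theta)^2\le1+\epsilon$.

Otherwise, for large $L$ we have $\bar\ell\ge2^{\theta rL/2}/e\ge r2^{\theta L/2}/e$. By (2), the pair $(\bar\ell,4/\theta)$ then satisfies (3) for large $L$. Theorem 1 gives length at most $(1+\epsilon)\bar\ell$ with $O_\epsilon(\log L)$ probes. ∎

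*Corollary 3.* The function $\Phi(\rho,\delta)$ is continuous, and it increases strictly from 0 to $\infty$ as $\rho$ increases. So $\rho(\delta)$ is well defined and continuous.

Fix $\epsilon$ and put $\delta'=\delta/(1+2\epsilon)$. Apply Theorem 1 to the pair $(\rho(\delta')rL,\ \delta'L)$. Eventually, the resulting code uses at most $d$ probes. Letting $\epsilon\to0$ shows that the minimum fixed length is at most $(\rho(\delta)+o(1))rL$.

The minimum expected variable length $\bar\ell$ is no larger, so $\log(e\bar\ell)=o(rL)$. Proposition 1 now gives $\bar\ell\ge(\rho(\delta)-o(1))rL$. Finally, $\log\binom nr=(1+o(1))rL$. ∎

### C. Proof of Theorem 4

Pad every decision tree to a complete tree of depth $d$. Let $a_\sigma(u)$ be the cell that query $u$ probes after reading $\sigma$. Let $Z_\sigma(u)$ be the tuple of cells $a_\gamma(u)$ with $\gamma0\preceq\sigma$. Put $k=\lceil d/2\rceil$.

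Call $u$ *exceptional* if it reads at least $k$ zeros on the codeword of some set containing $u$.

**Step 1: There are few exceptional elements.** Fix a string $\pi\in\{0,1\}^d$ with at least $k$ zeros. Also fix the cells $a_\gamma(u)$ for all $\gamma$ with $\gamma1\preceq\pi$. There are at most $2^d\ell^k$ such choices. Let $G$ be the set of elements $u$ that have these cells and read $\pi$ on the codeword of some set containing $u$. Every element of $G$ answers 1 on reading $\pi$.

We claim that if the tuples $Z_\pi(u)$, for $u\in G'\subseteq G$, agree outside $j$ given coordinates, then $|G'|\le r(dw+1)^j$.

To prove this, take $u\in G'$ and a codeword $y$ on which $u$ reads $\pi$. At most $r$ elements of $G'$ read $\pi$ on $y$, since they all answer 1. Every other element of $G'$ has, in one of the $j$ coordinates, a cell where $y$ is 1. There are at most $jw$ choices of this coordinate and cell. This proves the case $j=0$, and for $j\ge1$ induction gives

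$$|G'|\le r+jw\,r(dw+1)^{j-1}\le r(dw+1)^j.$$

Hence at most $2^d\ell^k\,r(dw+1)^d$ elements are exceptional.

**Step 2: Pruning.** Delete the exceptional elements. A *class* is the set of remaining elements with a given value of $Z_\sigma$, where $\sigma$ is a given string of length at most $d$ with at most $k$ zeros. Repeatedly delete any nonempty class that has at most $r+2$ elements.

Each class is deleted at most once, so this removes at most $2^{d+1}\ell^k(r+2)\le4r\,2^d\ell^k$ elements. If nothing remains, then

$$n\le r\,2^d\ell^k\big((dw+1)^d+4\big)\le3r(2dw+2)^d\ell^k,$$

as required. Suppose instead that a nonempty set $V$ remains. Every nonempty class in $V$ has at least $r+3$ elements.

**Step 3: A set that cannot be stored.** We construct $S$ by processing pairs $(u,\sigma)$. In each pair, $u\in V$, and $\sigma$ is empty or ends in 0, has length at most $d$, and has at most $k$ zeros. Begin with $(u_0,\varnothing)$ for any $u_0\in V$.

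To process $(u,\sigma)$, extend $\sigma$ by ones to a string $\pi$ of length $d$. Among three previously unchosen elements of $V$ with $Z_\sigma$ equal to $Z_\sigma(u)$, two give the same answer on reading $\pi$. Choose these two and call them $v$ and $v'$. Put $v$ in $S$ and keep $v'$ out of $S$. For each $\gamma$ with $\gamma1\preceq\pi$ that has fewer than $k$ zeros, create the children $(v,\gamma0)$ and $(v',\gamma0)$.

A pair has at most $2d$ children. The string $\pi$, read as a binary number, strictly decreases from parent to child. So there are at most $(2d)^{2^d}$ pairs, and at most $r$ elements are ever chosen. All the choices are therefore possible, and $|S|\le r$.

Let $y$ be the codeword of $S$. Call a pair $(u,\sigma)$ *active* if $y$ is 0 on every cell of $Z_\sigma(u)$. The initial pair is active, so some active pair $(u,\sigma)$ has no active child. Consider its $\pi$, $v$ and $v'$.

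The codeword $y$ is 0 on all cells of $Z_\sigma(v)=Z_\sigma(v')$. Since no child is active, $y$ is 1 at $a_\gamma(v)$ and at $a_\gamma(v')$ whenever $\gamma1\preceq\pi$ and $\gamma$ has fewer than $k$ zeros.

If $\sigma$ has $k$ zeros, then the member $v$ reads the prefix $\sigma$. So $v$ is exceptional, which contradicts $v\in V$. If $\sigma$ has fewer than $k$ zeros, then $v$ and $v'$ both read $\pi$ and give the same answer. This is impossible, because $v\in S$ and $v'\notin S$. ∎
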